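# Bounding the depth of unrolled algorithms for TV regularized problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled algorithms solve 1D Total Variation (TV) regularized least squares with a network trained for one design matrix. For denoising, a single layer containing the TV proximal operator is exact. We show that even a two-tap blur raises the required depth to almost the signal length $k$, unless the width $w$ is superpolynomial. For any fixed nonnegative filter with at least two nonzero taps, and inputs with a positive continuous density, the excess risk can be made arbitrarily small only with $\Omega(k/\log w)$ layers. For almost every $m\times k$ design, the bound is $\Omega(\min(m,k)/\log w)$. The weights may be arbitrary real numbers. The obstruction is arithmetic, and the error it guarantees can be extremely small. We therefore also compare training with untrained proximal gradient descent. For generic designs tending to the identity, at width $k$ and with $k$ large compared to the depth, training does not save a single layer. On an explicit well-conditioned problem, it saves at most a factor $O(\log w)$ for accuracies between $2^{-k}$ and $1/k$.

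## 1 Introduction

Total Variation (TV) is a standard penalty for recovering piecewise constant signals from indirect measurements (Rudin et al., 1992). When many signals share one design matrix, it is natural to adapt the solver to that matrix. Gregor and LeCun (2010) did so for the Lasso with LISTA, a truncated proximal gradient descent (PGD) whose matrices are trained. Cherkaoui, Sulam and Moreau (2020) extended this approach to the analysis formulation of 1D TV problems. They computed the Jacobian of the TV proximal operator (prox-TV) and used it as a layer. They observed an acceleration on Gaussian designs and on the deconvolution of fMRI signals.

The limits of this acceleration are hard to establish. Oracle lower bounds count products with the design matrix (Braverman et al., 2020; Dereziński et al., 2026), so they do not apply to weights fitted to it in advance. Known limitations of LISTA constrain its parameters, for instance by requiring that they converge (Ablin et al., 2019) or select no false coordinate (Liu et al., 2019).

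For ReLU networks, divisibility arguments give depth bounds of at most logarithmic order for the maximum function, under arithmetic restrictions on the weights (Haase et al., 2023; Averkov et al., 2025). With real weights and linear width, Safran (2026a) obtains a doubly logarithmic bound. Much stronger separations are known for functions built for the purpose (Telgarsky, 2016; Safran, 2026b). Specially constructed Lasso problems also have exponentially long solution paths (Mairal and Yu, 2012). These constructions do not address a random design or a prescribed filter.

We prove nearly linear depth bounds for these two families, with no restriction on the weights. To our knowledge, they are the first such bounds. All the Jacobians of a shallow network are subset sums of one short list of matrices, so they satisfy many small integer relations. We show that the Jacobians of the true solution avoid these relations. For deconvolution, the reason is that they contain continued fractions whose denominators involve exponentially many primes. Counting arguments of this type go back to the work of Shoup and Smolensky (1997) on linear circuits.

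Section 2 defines the networks, and Section 3 turns the absence of integer relations into a bound on the risk. Section 4 applies this to random designs and to deconvolution, then compares trained networks with PGD. All proofs are in the appendices.

**Notations.** We write $(Du)_i=u_{i+1}-u_i$, and $L\in\mathbb R^{k\times k}$ is the lower triangular matrix of ones. The pseudo-inverse of $A$ is $A^\dagger$, and $\|A\|_{\max}$ is its largest entry in absolute value. Other norms are Euclidean or spectral unless indexed. A *support* is a set $S\subset\{1,\dots,k\}$ containing $1$. It cuts $\{1,\dots,k\}$ into *plateaus*, the intervals starting at the elements of $S$. For an interval $I$, let $Q_I=\mathbf 1_I\mathbf 1_I^\top/|I|$. The projector $\Pi_S$ is the sum of the $Q_I$ over the plateaus of $S$.

## 2 Solving TV-regularized problems with a network

Given $A\in\mathbb R^{m\times k}$, $\lambda>0$ and $x\in\mathbb R^m$, the objective is

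$$P_x(u)=\tfrac12\|x-Au\|^2+\lambda\|Du\|_1 .$$

Let $u^*(x)$ be a minimizer. The optimality conditions give

$$P_x(u)-P_x(u^*(x))\ge\tfrac12\|Au-Au^*(x)\|^2 . \tag{1}$$

In particular, the fit $Au^*(x)$ is unique.

### 2.1 Unrolled architectures

A network of depth $T\ge1$ and width $w\ge2$ computes vectors $u^{(t)}\in\mathbb R^w$ and an output $\phi(x)\in\mathbb R^k$ by

$$u^{(t)}=\sigma_t\Big(b_t+W_{t,0}x+\sum_{1\le s<t}W_{t,s}u^{(s)}\Big),\qquad \phi(x)=b_{T+1}+W_{T+1,0}x+\sum_{s=1}^TW_{T+1,s}u^{(s)} . \tag{2}$$

Each $\sigma_t$ splits the coordinates into consecutive groups. To each group it applies a prox-TV, a soft-thresholding or a ReLU, with any nonnegative thresholds.

At width $k$, this class contains PGD, its accelerated version, LISTA on the synthesis formulation, and the LPGD-Taut network of Cherkaoui et al. (2020). It also contains their LPGD-LISTA network when inner layers are counted.

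For an input distribution $\mathcal P$, the best excess risk is

$$\mathcal E_{T,w}=\inf_\phi\ \mathbb E_{x\sim\mathcal P}\big[P_x(\phi(x))-P_x(u^*(x))\big].$$

The infimum is over all networks (2), whose parameters may depend on $A$, $\lambda$ and $\mathcal P$. Thus $\mathcal E_{T,w}>0$ rules out exact networks, and also sequences of networks that become exact as their weights diverge.

We call $\mathcal P$ *regular* if it has a positive continuous density. Any signal model with additive white Gaussian noise is regular.

Our reference point is the usual linear rate of the untrained network.

**Proposition 2.1** [Rate of PGD]. *Suppose the spectrum of $A^\top A$ lies in $[\rho_0,\rho]$ with $\rho_0>0$. After $T$ iterations from $A^\dagger x$, PGD with step $1/\rho$ satisfies*

$$P_x(u^{(T)})-P_x(u^*)\le 8\rho^2\rho_0^{-3}\lambda^2k\,(1-\rho_0/\rho)^{2T}.$$

### 2.2 Jacobians of the solution

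Let $B=AL$, and let $F_S$ be the orthogonal projector onto the range of $B_{:,S}$. We say that $S$ is *attained* if $x\mapsto Au^*(x)$ is affine with linear part $F_S$ on some nonempty open set. The next lemma is a standard consequence of the Lasso optimality conditions.

**Lemma 2.2** [Attained supports]. *Suppose that $B_{:,S}$ is injective and that some $r\in\mathbb R^m$ satisfies*

$$(B^\top r)_1=0,\qquad |(B^\top r)_j|=\lambda\ \ (j\in S\setminus\{1\}),\qquad |(B^\top r)_j|<\lambda\ \ (j\notin S).$$

*Then $S$ is attained. If $A$ is injective, every support is attained on an open ball of radius $\min(1/\|B^\dagger\|,\lambda/\|B\|)$ whose center has norm at most $\sqrt k(\|B\|+\lambda\|B^\dagger\|)$.*

Both statements are proved in Appendix A.

## 3 Counting paths through the TV proximal operator

By Proposition 3.1 of Cherkaoui et al. (2020), the Jacobian of the prox-TV is a projector $\Pi_S$. There are exponentially many such projectors, but each is a subset sum of the quadratically many matrices $Q_I$. By the chain rule, every Jacobian of (2) is then a subset sum of at most $w^{2T}$ fixed matrices.

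**Proposition 3.1** [Integer relations bound the risk]. *Let $S_1,\dots,S_M$ be supports, with $M>w^{2T}$. Suppose each is attained on a cube of side $a$ where $\mathcal P$ has density at least $\gamma$. There is a finite set $\mathcal C\subset\mathbb Z^M\setminus\{0\}$, depending only on $M,T,w$, such that*

$$\mathcal E_{T,w}\ \ge\ \frac{\gamma\,a^{m+2}}{64\cdot27^{wT}}\ \min_{c\in\mathcal C}\ \frac{\big\|\sum_ic_iF_{S_i}\big\|_{\max}^2}{\|c\|_1^2}.$$

*If $M\ge2w^{2T}$, one can take $\mathcal C\subset[-M,M]^M$.*

The proof is in Appendix B. The weights do not appear on the right-hand side. It remains to find many supports whose projectors satisfy no relation from $\mathcal C$.

## 4 Lower bounds

### 4.1 Random designs

The first application holds with probability one for Gaussian designs.

**Theorem 4.1** [Depth for almost every design]. *For Lebesgue-almost every $A\in\mathbb R^{m\times k}$, every $\lambda>0$ and every regular $\mathcal P$,*

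$$2T\log_2w<\min(m,k)-1\quad\Longrightarrow\quad\mathcal E_{T,w}>0 .$$

The proof, in Appendix C.1, finds $2^{\min(m,k)-1}$ attained supports whose projectors are linearly independent over $\mathbb Q$.

### 4.2 Deconvolution

Let $h\in\mathbb R^b$ be a fixed filter, and let $Au=h*u$ be the full convolution, so that $m=k+b-1$. Genericity is no longer available. For the filter $(2,1)$, for example, every $F_S$ is rational, so these matrices span a space of dimension at most $m^2$ over $\mathbb Q$. Relations exist, and we must show that they need large coefficients. Define

$$\alpha=\Big(\sum_ih_i\Big)^2,\qquad\beta=\sum_{i<j}(j-i)\,h_ih_j .$$

**Theorem 4.2** [Depth for deconvolution]. *Let $h$ be a real filter with $\alpha\beta\ne0$. There are $c_h>0$ and $k_h$ such that, for every $k\ge k_h$, every $\lambda>0$ and every regular $\mathcal P$,*

$$T\log w\le c_hk\quad\Longrightarrow\quad\mathcal E_{T,w}>0 .$$

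*If $h$ is rational and $\mathcal P$ is standard Gaussian, then in the same range*

$$\mathcal E_{T,w}\ge\exp(-k^Cw^{2T}),$$

*where $C$ depends only on $h$ and $\lambda$.*

The proof is in Appendix C.2. It uses the expansion of $SL_2(\mathbb F_p)$ established by Breuillard and Gamburd (2010).

Among nonzero nonnegative filters, the theorem gives a dichotomy. With one nonzero tap, one prox-TV layer of width $k$ is exact. With two or more, polynomial width requires depth $\Omega(k/\log k)$, and bounded depth requires width $e^{\Omega(k)}$. Conditioning is not the cause: for the filter $(2,1)$, the singular values of $A$ lie in $[1,3]$.

Exact networks do exist. For injective $A$, the map $u^*$ is continuous and piecewise affine, so it is a ReLU network with $\lceil\log_2(m+1)\rceil$ hidden layers (Arora et al., 2018). By Theorem 4.2, such a network has width $e^{\Omega(k/\log k)}$.

### 4.3 Comparison with untrained PGD

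Near the identity, Proposition 3.1 determines the exact order of the best risk.

**Theorem 4.3** [PGD has the optimal order]. *Let $w\ge k$ and $w^{2T}<\binom{k}{2T+2}$. For almost every symmetric $E\in\mathbb R^{k\times k}$, every $\lambda>0$ and every regular $\mathcal P$, the designs $A=(\mathrm{Id}+\eta E)^{1/2}$ satisfy*

$$\mathcal E_{T,w}=\Theta(\eta^{2T})\qquad\text{as }\eta\downarrow0,$$

*with all other parameters fixed. Untrained PGD attains this order.*

The hypothesis holds for $w=k>(2T+2)^{T+1}$. For small $\eta$, every trained network with $T$ layers is then worse than $T+1$ iterations of PGD. The proof is in Appendix C.3.

Our last bound is non-asymptotic, and its error is only singly exponential in $T$. It uses a constructed design and the oscillation count of Telgarsky (2016).

**Theorem 4.4** [At most a logarithmic gain]. *There is an absolute constant $C$ with the following property. For every $k\ge4$ and $\lambda>0$, there are a design $A\in\mathbb R^{k\times k}$, with the spectrum of $A^\top A$ in $[0.8,1.2]$, and a uniform distribution $\mathcal P$ on a segment, such that*

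$$\mathcal E_{T,w}\ge\lambda^2w^{-CT}\qquad\text{whenever } CT\log w\le k .$$

The proof is in Appendix C.4. On this problem, PGD has excess risk at most $23\lambda^2k\,9^{-T}$ by Proposition 2.1. For $2^{-k}\le\varepsilon\le1/k$, it therefore reaches $\varepsilon\lambda^2$ in $O(\log(1/\varepsilon))$ iterations. Every network needs $\Omega(\log(1/\varepsilon)/\log w)$ layers to do the same.

## 5 Conclusion

The Jacobian formula that makes prox-TV layers trainable also limits what they can represent. At polynomial width, vanishing excess risk requires depth nearly linear in $\min(m,k)$, for almost every design and for every fixed nontrivial nonnegative blur. In two well-conditioned settings, we also bounded the gain of training over PGD.

These results are compatible with the gains observed at moderate accuracy, since the errors guaranteed by Theorems 4.1 and 4.2 can be far below machine precision. We have no matching upper bound for those two theorems. In particular, we do not know whether polynomial width and polynomial depth suffice for exact TV deconvolution.

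## Broader Impact

This work is theoretical. It may help to set expectations for the accuracy of learned solvers in signal processing.

## A Proofs for Section 2

### A.1 Proof for Proposition 2.1

Let $q=1-\rho_0/\rho$. Optimality gives $A^\top(x-Au^*)=\lambda D^\top v$ with $\|v\|_\infty\le1$, so $\|A^\dagger x-u^*\|\le2\lambda\sqrt k/\rho_0$. Each iteration is a $q$-contraction, hence

$$\|u^{(T-1)}-u^{(T)}\|\le4\lambda\sqrt k\,q^{T-1}/\rho_0 .$$

The optimality condition of the last proximal step shows that

$$g=(\rho\,\mathrm{Id}-A^\top A)(u^{(T-1)}-u^{(T)})\in\partial P_x(u^{(T)}).$$

By strong convexity, the gap is at most $\|g\|^2/(2\rho_0)$. We conclude with $\|\rho\,\mathrm{Id}-A^\top A\|\le\rho q$. ∎

### A.2 Proof for Lemma 2.2

With $u=Lz$, the problem is a Lasso with dictionary $B$ and an unpenalized first coordinate. Set $z_j=\operatorname{sign}(B^\top r)_j$ on $S\setminus\{1\}$, and $z_j=0$ elsewhere.

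For the input $x=Bz+r+e$, add $(B_{:,S})^\dagger e$ to the coordinates $z_S$. The residual is then $r+(\mathrm{Id}-F_S)e$, whose correlations with the columns in $S$ do not depend on $e$. For small $e$, the signs on $S\setminus\{1\}$ and the strict inequalities outside $S$ persist. The optimality conditions therefore hold, and the fit is $Bz+F_Se$.

If $A$ is injective, take $r=\lambda(B^\dagger)^\top\mathbf 1_{S\setminus\{1\}}$. The coefficients move by at most $\|B^\dagger\|\|e\|$, and the correlations by at most $\|B\|\|e\|$. This gives the stated ball, centered at $Bz+r$. ∎

## B Proof for Section 3

**Affine pieces.** Let $u$ be the prox-TV of $y$ with threshold $\mu$, and let $S$ be the support given by the jumps of $u$. Then $y-u=\mu D^\top v$, where $\|v\|_\infty\le1$ and $v_i=\operatorname{sign}(Du)_i$ at each jump. Hence

$$u=\Pi_Sy-\mu\Pi_SD^\top v . \tag{3}$$

The last term involves $v$ only at the jumps. On the inputs with a given sign pattern of $Du$, the prox-TV is therefore affine with linear part $\Pi_S$.

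The linear parts of soft-thresholding and ReLU are sums of matrices $Q_{\{i\}}$. So each $\sigma_t$ has at most $3^w$ affine pieces, with linear parts

$$J_t=\sum_I\xi_{t,I}Q_I,\qquad\xi_{t,I}\in\{0,1\},$$

where $I$ runs over the intervals of $\{1,\dots,w\}$.

**Paths.** Choose one piece in each layer, which can be done in at most $3^{wT}$ ways. On the inputs that use these pieces, $A\phi$ agrees with an affine map of linear part

$$AW_{T+1,0}+\sum_{j\ge1}\ \sum_{t_1<\dots<t_j}AW_{T+1,t_j}J_{t_j}W_{t_j,t_{j-1}}\cdots J_{t_1}W_{t_1,0}.$$

Expanding each $J_t$ gives $\sum_\pi\xi_\pi V_\pi$. Here a path $\pi$ either skips each layer or selects one interval in it. The coefficient $\xi_\pi\in\{0,1\}$ is the product of the selected $\xi_{t,I}$, and $V_\pi$ depends only on $A$ and the weights. The number of paths is

$$(1+w(w+1)/2)^T\le N:=w^{2T}.$$

**A relation.** In the $i$-th cube, some choice of pieces covers a fraction at least $\nu=3^{-wT}$ of the volume. Let $\xi^i\in\{0,1\}^N$ be its vector of path coefficients, padded with zeros, and let $\widehat F_i$ be its linear part.

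Since $M>N$, some nonzero integer vector $c$ satisfies $\sum_ic_i\xi^i=0$. Fixing one such $c$ for each of the finitely many tuples $(\xi^1,\dots,\xi^M)$ defines $\mathcal C$.

If $M\ge2N$, we use Siegel's pigeonhole argument. The $(M+1)^M$ vectors of $\{0,\dots,M\}^M$ give at most $(M^2+1)^N<(M+1)^M$ different sums $\sum_ic_i\xi^i$. The difference of two colliding vectors is a relation in $[-M,M]^M$.

In both cases $\sum_ic_i\widehat F_i=0$. For some $i$, the matrix $F_{S_i}-\widehat F_i$ therefore has an entry of absolute value at least

$$\theta=\Big\|\sum_jc_jF_{S_j}\Big\|_{\max}\Big/\|c\|_1 .$$

**The risk.** We may assume $\theta>0$. On the chosen part of the $i$-th cube, one coordinate of $Au^*-A\phi$ equals an affine function $g$ with a partial derivative of size at least $\theta$. Integrating along that direction shows that $\{|g|<\nu\theta a/4\}$ covers a fraction at most $\nu/2$ of the cube. By (1), the excess risk is at least

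$$\tfrac12\cdot\gamma a^m\cdot\tfrac\nu2\cdot(\nu\theta a/4)^2=\gamma a^{m+2}\nu^3\theta^2/64 .$$

This proves Proposition 3.1. ∎

## C Proofs for Section 4

### C.1 Proof for Theorem 4.1

Let $n=\min(m,k)$. The map $A\mapsto B=AL$ preserves null sets. We claim that almost every $B$ has the following properties.

1. Any $n$ columns are independent.
2. If $m<k$, no $r$ satisfies $(B^\top r)_1=0$ and $|(B^\top r)_j|=1$ for $m$ indices $j\ge2$.
3. For each support $S_0$ of size $n$, the matrices $F_S$ with $1\in S\subset S_0$ are independent over $\mathbb Q$.

The first property is standard. The second can fail only if one of finitely many determinants $\det[(B_{:,S'})^\top,\,(0,\pm1,\dots,\pm1)^\top]$, with $|S'|=m+1$, vanishes. Each is a nonzero polynomial in $B$.

For the third, fix $S_0$ and a nonzero integer vector $c$. There are countably many choices, and $\sum_Sc_SF_S$ is a rational function of $B_0=B_{:,S_0}$. It suffices to find one injective $B_0$ where it is nonzero.

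Write $F_S=B_0K_SB_0^\top$, where $K_S$ is the inverse of the $S\times S$ block of $G=B_0^\top B_0$, padded with zeros. Take $S$ maximal for inclusion with $c_S\ne0$. Choose $B_0$ so that $G$ is the identity plus $1/3$ times the adjacency matrix of the path visiting $S$ in increasing order. This is possible because that matrix is positive definite and $n\le m$.

The entry $(1,\max S)$ of $K_{S'}$ vanishes unless $S'\supset S$, since otherwise the path is broken. For $S'=S$, it is the corner entry of the inverse of an irreducible tridiagonal matrix, which is nonzero. By maximality, $\sum_{S'}c_{S'}K_{S'}\ne0$. This proves the claim.

If $m\ge k$, all $2^{n-1}$ supports are attained by Lemma 2.2. If $m<k$, take a vertex of the polytope

$$\{r:(B^\top r)_1=0,\ \|B^\top r\|_\infty\le\lambda\}.$$

At least $m-1$ inequalities are tight there, and by property 2 exactly $m-1$ are. Their indices, together with $1$, form a support $S_0$. By property 1, a small move of $r$ loosens any chosen subset of these inequalities while preserving the other equalities. So all $2^{n-1}$ supports inside $S_0$ are attained.

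Proposition 3.1, with $M=2^{n-1}>w^{2T}$, and property 3 conclude the proof. ∎

### C.2 Proof for Theorem 4.2

Constants may depend on $h$, and $k$ is assumed large. Note that $A$ is injective and $b\ge2$.

**Continued fractions.** We have $(A^\top A)_{ij}=r_{|i-j|}$, where $r_d=\sum_ih_ih_{i+d}$. Consider a support $S$ whose plateau lengths $l_i$ are all at least $b$, and let $U$ be the matrix of plateau indicators.

Summing the $r_d$ shows that $G=U^\top A^\top AU$ is tridiagonal, with diagonal entries $\alpha l_i-2\beta$ and off-diagonal entries $\beta$. Put $\tau=\alpha/\beta$. Then $G/\beta$ has diagonal entries $\tau l_i-2$ and off-diagonal entries $1$. The number $s=b\tau$ is nonzero, and $s\ne2$ because $\beta(s-2)=\|A\mathbf 1_{\{1,\dots,b\}}\|^2>0$.

Let $n=\lfloor k/(2b)\rfloor-1$. Cut the signal into $n$ blocks of length $2b$ and a final plateau of length $l_*\in[2b,4b)$. A word $\omega\in\{0,1\}^n$ defines a support $S_\omega$ as follows: block $i$ is one plateau if $\omega_i=0$, and two plateaus of length $b$ otherwise. Define

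$$Z(a)=\begin{pmatrix}a&-1\\1&0\end{pmatrix},\qquad g_0=Z(2s-2),\qquad g_1=Z(s-2)^2,$$

$$\begin{pmatrix}\Delta_\omega\\ \Delta'_\omega\end{pmatrix}=g_{\omega_1}\cdots g_{\omega_n}\begin{pmatrix}\tau l_*-2\\1\end{pmatrix}. \tag{4}$$

By the recursion for tridiagonal determinants, $\Delta_\omega=\det(G/\beta)\ne0$, and $\Delta'_\omega$ is the minor obtained by deleting the first row and column. Both are integer polynomials in $\tau$ of degree at most $k$. Since $A^\dagger F_S(A^\dagger)^\top=UG^{-1}U^\top$, we obtain

$$f_\omega:=\Delta'_\omega/\Delta_\omega=\beta\,\big(A^\dagger F_{S_\omega}(A^\dagger)^\top\big)_{11}. \tag{5}$$

**Reduction modulo primes.** Expansion is a known tool for studying the denominators of continued fractions (Bourgain and Kontorovich, 2014). We use the following result.

**Theorem C.1** (Breuillard and Gamburd, 2010). *There are $\epsilon_0>0$ and a set $\mathcal Q_0$ of density one among the primes with the following property. If $p\in\mathcal Q_0$, if $y,y'$ generate $SL_2(\mathbb F_p)$, and if $Y$ contains at most half of this group, then*

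$$|Y\cup yY\cup y'Y|\ge(1+\epsilon_0)|Y| .$$

This is the vertex expansion form of their theorem. The inverses of the generators can be omitted because $|y^{-1}Y\setminus Y|=|yY\setminus Y|$.

**Lemma C.2** [Short words cover the group]. *There is an absolute constant $C_0$ such that the following holds. Let $p\in\mathcal Q_0$ be odd, let $s\in\mathbb F_p\setminus\{0,2\}$, and let $n\ge C_0\log p$. Then every element of $SL_2(\mathbb F_p)$ is a product of exactly $n$ factors from $\{g_0,g_1\}$.*

*Proof.* The matrix

$$y=g_0^{-1}g_1=\begin{pmatrix}s-2&-1\\(s-1)^2&-s\end{pmatrix}$$

has trace $-2$ and is not scalar. Thus $y^2$ is a nontrivial unipotent matrix, whose fixed line is spanned by $(1,s-1)$. The matrix $g_0$ sends this vector to $(s-1,1)$, which spans a different line since $s(s-2)\ne0$.

Set $y'=g_0^{-1}yg_0$. In a basis adapted to their two fixed lines, $y^2$ and $y'^2$ are upper and lower elementary matrices. Over a prime field, these generate $SL_2(\mathbb F_p)$.

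Let $Y_j$ be the set of products of exactly $j$ factors. Its size is nondecreasing in $j$, and

$$Y_{j+2}\supset g_0^2Y_j\cup g_0g_1Y_j\cup g_1g_0Y_j=g_0^2\,(Y_j\cup yY_j\cup y'Y_j).$$

By Theorem C.1, $Y_j$ contains more than half of the group once $j$ exceeds a constant times $\log p$. The product of two such sets is the whole group. ∎

**Lemma C.3** [No small relation]. *There is $c_1>0$ such that the following holds for large $k$, with $X=e^{c_1k}$. There are at least $\sqrt X$ words $\omega^1,\omega^2,\dots$ such that $\sum_ic_if_{\omega^i}\ne0$ for every integer vector $c$ with $0<\|c\|_\infty\le X$.*

*Proof.* Suppose first that $\tau$ is algebraic. Let $d\ge1$ be an integer such that $d\tau$ is an algebraic integer.

By Chebotarev's theorem, the primes that split completely in $\mathbb Q(\tau)$ have positive natural density. For each of them, fix a valuation $v_p$ above $p$, with residue field $\mathbb F_p$. Keep the odd ones in $\mathcal Q_0$ that satisfy $p\nmid d$ and $v_p(s(s-2))=0$. This leaves $\Omega(X/\log X)$ primes in $(X,2X]$. Choose $c_1$ small enough that $n\ge C_0\log(2X)$.

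For each such prime, reduce (4) to $\mathbb F_p$. The group $SL_2(\mathbb F_p)$ is transitive on nonzero vectors, so Lemma C.2 provides a word with $(\Delta_\omega,\Delta'_\omega)\equiv(0,1)$. For this word, $v_p(f_\omega)<0$.

Conversely, one word accounts for few primes. Indeed, $d^k\Delta_\omega$ is a nonzero algebraic integer, and by (4) all its conjugates have size $e^{O(k)}$. Its norm is a nonzero integer of size $e^{O(k)}$. Only $O(k)$ of our primes can therefore satisfy $v_p(\Delta_\omega)>0$.

We now proceed greedily. Pick a remaining prime $p_i$ and a word $\omega^i$ with $v_{p_i}(f_{\omega^i})<0$, then discard all primes with $v_p(\Delta_{\omega^i})>0$. This produces $\Omega(X/k^2)\ge\sqrt X$ words, with

$$v_{p_i}(f_{\omega^i})<0\le v_{p_i}(f_{\omega^j})\qquad\text{for }j<i .$$

Let $i$ be the last index with $c_i\ne0$. Since $|c_i|\le X<p_i$, we have $v_{p_i}(c_i)=0$. Exactly one term of the sum has negative valuation at $p_i$, so the sum is nonzero.

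This argument used only that $\tau$ is algebraic, that $s\notin\{0,2\}$, and that no $\Delta_\omega$ vanishes. These conditions hold for the value $\tau=4$, the last one by diagonal dominance. If $\tau$ is transcendental, use the words obtained for the value $4$. Then $\sum_ic_if_{\omega^i}$ is a rational function over $\mathbb Q$ that is nonzero at $4$, so it is nonzero at $\tau$. ∎

**Conclusion for real filters.** Take $c_h=c_1/8$. For large $k$, the condition $T\log w\le c_hk$ gives $M:=2w^{2T}\le\sqrt X$. Keep $M$ words from Lemma C.3. Their supports are attained by Lemma 2.2. By (5), their projectors satisfy no nonzero integer relation in $[-M,M]^M$. Proposition 3.1 gives $\mathcal E_{T,w}>0$.

**The explicit bound.** Constants may now also depend on $\lambda$. We first check that $\|A^\dagger\|\le k^{O(1)}$.

The operator $A$ multiplies polynomials by a fixed polynomial, which we factor over $\mathbb C$. Multiplication by a monic linear factor with root $\zeta$ is inverted by a first-order recursion on the coefficients. Run it from the top if $|\zeta|\le1$, and from the bottom otherwise. The inverse is then a sum of at most $k+b$ shifts with coefficients of modulus at most $1$, so its norm is at most $k+b$. There are fewer than $b$ factors, which proves the claim.

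Since $\|L\|\le k$ and $\|L^{-1}\|\le2$, Lemma 2.2 provides cubes of side $a\ge k^{-O(1)}$ within distance $k^{O(1)}$ of the origin. On these cubes the Gaussian density is at least $\exp(-k^{O(1)})$.

For rational $h$, each $f_\omega$ is a fraction with denominator $e^{O(k)}$. A nonzero integer combination of $M$ of them has size at least $e^{-O(kM)}$. By (5),

$$\Big\|\sum_ic_iF_{S_{\omega^i}}\Big\|_{\max}\ge\frac{e^{-O(kM)}}{|\beta|\,m\,\|A^\dagger\|^2}.$$

Insert these estimates in Proposition 3.1, using $\|c\|_1\le M^2$ and $wT\le w^{2T}$. This gives $\mathcal E_{T,w}\ge\exp(-k^Cw^{2T})$. ∎

### C.3 Proof for Theorem 4.3

The upper bound follows from Proposition 2.1, since $1-\rho_0/\rho=O(\eta)$.

For the lower bound, let $q_S(y)=y^\top\Pi_Sy$ and $M=\binom k{2T+2}$. We first show that the polynomials $q_S^{T+1}$ span a space of dimension at least $M$.

For an interval $I$, put $v_I(y)=\sum_{i\in I}y_i^2-y^\top Q_Iy$. Take disjoint intervals $I_0<\dots<I_T$, each of length at least two. Such a family is determined by its $2T+2$ endpoints, so there are $M$ families.

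For $J\subset\{0,\dots,T\}$, consider the support whose plateaus are the $I_j$ with $j\in J$, and singletons elsewhere. It has $q_S=\|y\|^2-\sum_{j\in J}v_{I_j}$. The span therefore contains

$$\sum_J(-1)^{|J|}\Big(\|y\|^2-\sum_{j\in J}v_{I_j}\Big)^{T+1}=(T+1)!\,\prod_{j=0}^Tv_{I_j}.$$

The monomial $\prod_jy_{\min I_j}\,y_{\max I_j}$ occurs in this product. It occurs in the product for another family $(I'_j)$ only if $I_j\subset I'_j$ for all $j$. The $M$ products are thus independent, by triangularity.

Choose $S_1,\dots,S_M$ such that the $q_{S_i}^{T+1}$ are independent. For a nonzero integer vector $c$, define

$$R_c(E)=\sum_ic_i\,\Pi_{S_i}(E\,\Pi_{S_i})^T,$$

where the exponent is the $T$-th power. This polynomial in $E$ is not identically zero, because $y^\top R_c(yy^\top)y=\sum_ic_i\,q_{S_i}(y)^{T+1}$. For almost every symmetric $E$, we therefore have $R_c(E)\ne0$ for all such $c$.

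For small $\eta$, the Neumann series gives

$$A^{-1}F_SA^{-1}=\sum_{j\ge0}(-\eta)^j\,\Pi_S(E\,\Pi_S)^j .$$

The coefficient of $\eta^T$ in $A^{-1}(\sum_ic_iF_{S_i})A^{-1}$ is $\pm R_c(E)\ne0$. Hence $\|\sum_ic_iF_{S_i}\|_{\max}=\Omega(\eta^T)$, uniformly over the finite set $\mathcal C$, which does not depend on $\eta$.

By Lemma 2.2, the side $a$ and the density bound $\gamma$ can also be chosen independently of small $\eta$. Proposition 3.1 gives $\mathcal E_{T,w}=\Omega(\eta^{2T})$. ∎

### C.4 Proof for Theorem 4.4

**An oscillating system.** Let $N=\lfloor k/4\rfloor$ and $t\in[0,1]$. For $z=(p_1,q_1,\dots,p_N,q_N)$, put $s_j=p_j+q_j$ and $d_j=p_j-q_j$, with $s_0=t$ and $s_{N+1}=d_{N+1}=0$. With $\theta_j=\frac32\,30^{-j}$, consider the system

$$p_j=\Big(\frac{s_{j-1}+d_{j+1}}{10}-\theta_j\Big)_+,\qquad q_j=\Big(\frac{d_{j+1}-s_{j-1}}{10}+\theta_j\Big)_+ . \tag{6}$$

It reads $z=(e(t)+\Gamma z)_+$, where $\Gamma$ is the symmetric matrix with $\frac12z^\top\Gamma z=\frac1{10}\sum_{j=1}^{N-1}s_jd_{j+1}$. We have $\|\Gamma\|\le1/5$. The vector $e(t)$ is affine in $t$, with $\|e(t)\|\le1/10$ and $\|e'(t)\|=\sqrt2/10$.

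By contraction, (6) has a unique solution $z(t)$. It satisfies $\|z\|\le1/8$, and $s_1,\dots,s_N$ are $1$-Lipschitz in $t$.

Set $y_j=30^js_j\ge0$. Since $|d_{j+1}|\le s_{j+1}$, equation (6) gives

$$\Big|\,y_j-|3y_{j-1}-\tfrac32|\,\Big|\le y_{j+1}/150 .$$

Backward induction from $y_{N+1}=0$ shows that $y_{j+1}\le4y_j+2$. The right-hand side above is thus at most $(4y_j+2)/150$. Consequently:

- if $y_{j-1}=1/2$, then $y_j\le0.1$;
- if $y_{j-1}\le0.1$ or $y_{j-1}\ge0.9$, then $y_j\ge0.9$.

By induction and the intermediate value theorem, for each $n\le N$ there are $2^n+1$ ordered points at which $y_n$ is alternately at least $0.9$ and at most $0.1$.

**Embedding in a TV problem.** Let $\Psi$ have the $2N$ orthonormal columns $\psi_i=(\mathbf 1_{\{2i\}}-\mathbf 1_{\{2i-1\}})/\sqrt2$. Set $\bar u_j=\lambda\lceil j/2\rceil$ and

$$A=(\mathrm{Id}-\Psi\Gamma\Psi^\top)^{1/2},\qquad x(t)=A^{-1}\big(\bar u+\lambda D^\top\mathbf 1+\lambda\Psi e(t)\big).$$

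The spectrum of $A^\top A$ lies in $[0.8,1.2]$. Let $\mathcal P$ be the law of $x(t)$ for uniform $t$.

We claim that the minimizer is $u=\bar u+\lambda\Psi z(t)$. The vector $\zeta=z-e(t)-\Gamma z$ satisfies $0\le\zeta_i\le1/8$ and $\zeta_iz_i=0$. Since $\Psi^\top\bar u=0$,

$$A^\top(x(t)-Au)=\lambda D^\top\mathbf 1-\lambda\Psi\zeta=\lambda D^\top v,$$

where $v_{2i-1}=1-\zeta_i/\sqrt2$ for $i\le2N$, and all other entries of $v$ equal $1$. We have $Du\ge0$ and $\|v\|_\infty\le1$, and $v_j=1$ wherever $(Du)_j>0$. These are the optimality conditions.

**Counting pieces.** By (3), the inputs of a prox-TV with a given sign pattern are described by two kinds of affine inequalities. The first compares the values of two adjacent plateaus. The second keeps $v$ in $[-1,1]$ at one position inside a plateau.

Each inequality is specified by at most three indices and three signs, so only $O(w^3)$ of them occur over all patterns. A layer therefore cuts a segment into at most $C_1w^3$ affine pieces. It follows that $\phi(x(t))$ has at most $(C_1w^3)^T$ pieces.

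Let $n$ be the least integer with $2^n\ge3(C_1w^3)^T$. Then $n=O(T\log w)$, and $n\le N$ if $C$ is large enough. Some piece contains four consecutive alternation points $t_1<t_2<t_3<t_4$ of $y_n$. On that piece, the function

$$g(t)=30^n\lambda^{-1}\langle\psi_{2n-1}+\psi_{2n},\,\phi(x(t))\rangle$$

is affine.

The function $y_n$ is $30^n$-Lipschitz. Shifting $t_1,t_2,t_3$ by a common amount in $[0,\,0.1\cdot30^{-n}]$ therefore keeps them in the piece, in three disjoint intervals. The values of $y_n$ at the shifted points are alternately at least $0.8$ and at most $0.2$. An affine function errs by at least $0.3$ at one of them, so

$$\int_0^1(g-y_n)^2\,dt\ge0.009\cdot30^{-n}.$$

By (1), the gap at $x(t)$ is at least $0.2\,\lambda^230^{-2n}(g-y_n)^2$. The excess risk is thus at least $10^{-3}\lambda^230^{-3n}\ge\lambda^2w^{-CT}$. ∎
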